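# Minimax Optimality of Variance-Regularized and Distributionally Robust Quadrature Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian quadrature optimization replaces the Monte Carlo estimate of an expected objective by its worst case over a $\chi^2$ ball. We ask how good the resulting decision is for the true objective, and whether another use of the same $n$ samples could be better. We measure regret against the best decision with standard deviation at most $\tau$, at a fixed confidence level. The worst case is taken over distributions and over integrands whose slices lie in a given class.

For every separable class of bounded oscillation that is closed under shrinking, sign changes and adding constants, we determine the minimax regret up to a factor depending only on the confidence level. Variance regularization, tuned to $\tau$, attains it. For the ball of any continuous kernel on a compact domain, the $\chi^2$-robust objective with a suitable radius also attains it, and the minimax regret is expressed through leave-one-out Gaussian process variances. For the Matérn-$\nu$ kernel on $[0,1]^m$ with $\nu\ne m/2$, its order is $\tau^{2\nu/(2\nu+m)}n^{-1/2}+n^{-1/2-\nu/m}+n^{-1}$. The Monte Carlo maximizer has regret at least of order $n^{-1/2}$ for every $\tau$.

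## 1 Introduction

Many design problems require a decision that performs well on average over an uncertain context:
$$\max_{x\in\mathcal X}\ g(x):=\mathbb E_{P_0(w)}[f(x,w)].\tag{1}$$
Often $P_0$ is available only through i.i.d. samples $S_n=(w_1,\dots,w_n)$. The obvious surrogate for $g$ is the Monte Carlo estimate $g_{mc}(x)=\frac1n\sum_i f(x,w_i)$, whose maximizer can be an artifact of the sample.

Nguyen et al. [2020] discuss two remedies. The first penalizes the empirical standard deviation $\hat s(x)$ of $f(x,\cdot)$:
$$g_{bv}(x)=g_{mc}(x)-\theta\,\hat s(x).\tag{2}$$
The second, which their algorithm DRBQO optimizes, takes the worst reweighting of the sample:
$$g_\rho(x)=\min_{p\in\mathcal P_{n,\rho}}\sum_i p_if(x,w_i),\qquad \mathcal P_{n,\rho}=\Big\{p\ge0:\ \sum_ip_i=1,\ \frac1{2n}\sum_i(np_i-1)^2\le\rho\Big\}.\tag{3}$$
Their analysis concerns the optimization of (3), while their motivation concerns (1). The link is not obvious, since a continuous $P_0$ never belongs to the $\chi^2$ ball. Moreover, (2) and (3) ignore the geometry of the context space. One might expect a Wasserstein ball, a kernel ball or a Bayesian model of $P_0$ to do much better on smooth integrands.

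We show that, in the worst case, no rule improves on (2) by more than a constant factor, and that the same holds for (3) on kernel classes. Throughout, the confidence level is fixed and regret is measured against decisions with standard deviation at most $\tau$. Our contributions are:

- Determining the minimax regret for every balanced class of integrand slices (Section 3), every $n\ge2$ and every $\tau$, and showing that (2) attains it with a suitable $\theta$ (Theorem 1). No logarithmic factor is lost, and the constants do not depend on the class.
- Showing that (3) with a suitable $\rho$ is minimax optimal for every continuous kernel on a compact domain, with formulas for the regret and the radius (Theorem 2).
- Giving a rule that needs no knowledge of $\tau$ and loses only a factor $O((\log\log n)^2)$ (Proposition 2), and computing rates for Matérn and squared exponential kernels (Section 6).

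## 2 Related Work

Variance regularization was analyzed by Maurer and Pontil [2009]. Duchi and Namkoong [2019] proved oracle inequalities for (3). Both papers give examples in which regularization beats the Monte Carlo maximizer. For bounded classes, the localized bound of Duchi and Namkoong has the form $\tau\varepsilon_n+\varepsilon_n^2$, where $\varepsilon_n$ is the critical radius of Bartlett et al. [2005]. Section 6 shows that this can exceed the minimax regret by a power of $n$. We are not aware of an earlier matching lower bound, against all rules, that holds class by class at every variance level.

Other optimality results answer different questions. Van Parys et al. [2021] and Bennouna and Van Parys [2021] identify the asymptotically least conservative predictors under a constraint on the probability of disappointment. Duchi and Namkoong [2021] and Aigner-Horev et al. [2026] give lower bounds when the target is itself a robust risk. Lam [2021] and Lam and Wang [2026] study the limits of improving on Monte Carlo optimization for a fixed problem as $n\to\infty$. Nguyen et al. [2020] and Kirschner et al. [2020] study the query cost of optimizing a robust objective.

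Our analysis of (3) uses nonnegative quadrature weights on random nodes, a topic studied by Hayakawa [2026] and Neumayer et al. [2026]. We need to control the quadrature error and the $\chi^2$ divergence together. The duality behind this step is familiar from balancing weights [Hirshberg and Wager, 2021].

The proofs borrow several further ideas. Rescaling in star-shaped classes is standard [Bartlett et al., 2005], and offset symmetrization follows Liang et al. [2015]. Hiding light points behind a heavy one goes back to Ehrenfeucht et al. [1989]. The link between determinantal sampling and ridge regression appears in Dereziński et al. [2020] and Fanuel et al. [2021].

## 3 Problem Setup

**Model.** Let $\mathcal F$ be a class of measurable functions on $\Omega$. We call it *balanced* if

- $\lambda h+c\in\mathcal F$ whenever $h\in\mathcal F$, $|\lambda|\le1$ and $c\in\mathbb R$;
- its oscillation $b=\sup_{h\in\mathcal F}\sup_{w,w'}|h(w)-h(w')|$ is positive and finite;
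- it is separable in the uniform norm, which is used only for measurability.

An *instance* consists of a finite set $\mathcal X$, an integrand $f$ whose slices $f(x,\cdot)$ lie in $\mathcal F$, and a distribution $P_0$ on $\Omega$. None of our upper bounds depends on $|\mathcal X|$.

Lipschitz functions on a compact metric space form a balanced class, and any countable, uniformly bounded family of nonconstant functions generates one. Our main example is the *kernel class*
$$\mathcal F_{k,B}=\{h+c:\ \|h\|_k\le B,\ c\in\mathbb R\},$$
where $k$ is a continuous kernel on a compact metric space. In the model of Nguyen et al. [2020] with a stationary kernel on $\mathcal X\times\Omega$, all slices lie in such a class.

**Optimization goal.** Let $s(x)$ be the standard deviation of $f(x,\cdot)$ under $P_0$. The *true regret at level $\tau$* is
$$\operatorname{reg}_\tau(x)=\max\{g(x'):\ s(x')\le\tau\}-g(x),$$
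with $\max\emptyset=-\infty$. It is the ordinary regret whenever an optimal decision has standard deviation at most $\tau$.

A *rule* $\pi$ selects $\hat x\in\mathcal X$ from the sample. It may be randomized, and it may know $\tau$, $\mathcal F$ and the values of $f$ on all of $\mathcal X\times\Omega$. Define
$$\mathcal R(\pi)=\inf\{\epsilon:\ \Pr[\operatorname{reg}_\tau(\hat x)>\epsilon]\le\delta\text{ on every instance}\},\qquad \mathcal R^*=\inf_\pi\mathcal R(\pi).$$
We assume throughout that $n\ge2$, $0<\tau\le b$ and $0<\delta<1/2$. Larger values of $\tau$ give the same problem as $\tau=b$. Unless stated otherwise, $c,C,C_0,C_1$ are positive universal constants, and $c_\delta>0$ depends only on $\delta$.

**Failure of standard methods.** For every balanced class and every $\tau$, the Monte Carlo maximizer satisfies
$$\mathcal R(\pi^{mc})\ge c_\delta\, b/\sqrt n.\tag{4}$$
This holds even when the optimal decision has zero variance (Lemma 2 in Appendix A).

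## 4 Algorithmic Approach

Given $\theta>0$, the rule $\pi^{bv}$ maximizes (2), and the rule $\pi^{dr}$ maximizes (3) with $\rho=\theta^2/2$. Both use $f$ only on $\mathcal X\times S_n$. Write $Ph=\mathbb E_P[h]$, and let $\hat P_n$ be the empirical distribution. The following proposition reduces the analysis of each rule to a property of the sample.

**Proposition 1.** *Suppose that one of the following holds.*

*(a) $L=g_{bv}$, and $|\hat P_nh-P_0h|\le\theta\tau$ for all $h\in\mathcal F$ with empirical standard deviation at most $\tau$.*

*(b) $L=g_\rho$ with $\rho=\theta^2/2$, and some $p\in\mathcal P_{n,\rho}$ satisfies $|\sum_ip_ih(w_i)-P_0h|\le\theta\tau$ for all $h\in\mathcal F$.*

*Then for all $x,x'\in\mathcal X$,*
$$g(x')-g(x)\le \max L-L(x)+2\theta\tau+2\theta\hat s(x').\tag{5}$$

*Proof.* It suffices to show that $g-\theta\tau-2\theta\hat s\le L\le g+\theta\tau$.

In case (a), shrink a slice until its empirical standard deviation is at most $\tau$. This gives $|g_{mc}-g|\le\theta\max\{\tau,\hat s\}$, which implies both inequalities.

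In case (b), the weights $p$ give the upper inequality. By Cauchy–Schwarz, every weighted mean from $\mathcal P_{n,\rho}$ is within $\theta\hat s$ of $g_{mc}$. Hence $g_\rho$ is within $2\theta\hat s$ of the $p$-weighted mean, which gives the lower inequality. ∎

Thus the ball need not contain $P_0$. It only has to contain a good quadrature rule for $P_0$, and the algorithm never has to find that rule.

## 5 Theoretical Analysis

Put $r=\tau\sqrt n$. For finite tuples $A,D$ of points in $\Omega$ and a distribution $P$, define
$$\mathcal F_A=\Big\{h\in\mathcal F:\ \min_c\sum_{w\in A}(h(w)-c)^2\le r^2\Big\},\qquad Z(A,D)=\sup_{h\in\mathcal F_A}\sum_{w\in D}(h(w)-Ph).$$

**Definition 1** (Cross-localized complexity).
$$V=V(\tau)=\max_{1\le\ell\le n}\ \sup_P\ \mathbb E\,Z(A,D),\qquad A,D\sim P^\ell\text{ independent}.$$

This measures how much a function that is nearly flat on one sample can fluctuate on another.

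**Theorem 1.** *Let $\mathcal F$ be balanced, and set $\theta=6V/(\delta n\tau)$. Then*
$$c_\delta\,\frac{V+\tau\sqrt n+b}{n}\ \le\ \mathcal R^*\ \le\ \mathcal R(\pi^{bv})\ \le\ \frac{30}{\delta^{3/2}}\,\frac Vn .$$

*Proof.* Splitting the sample in halves gives $\mathbb EZ(S_n,S_n)\le3V$; see (7) in Appendix A. By Markov's inequality, condition (a) holds with probability at least $1-\delta/2$. The best comparator $x'$ has $\mathbb E\hat s(x')^2\le\tau^2$, so $\hat s(x')\le\tau\sqrt{2/\delta}$ with probability at least $1-\delta/2$. Now (5) gives the upper bound.

The lower bound is proved in Appendix A. Its difficulty is that the comparator must have small variance, while the rule may choose any decision. We draw many light points and secretly delete a fraction $1/K$ of them. Some decision is nearly flat on the surviving points and gains from the deletion. Observing that a point survived says little about which points were deleted, so the rule recovers only a small fraction of that gain. An extremal choice of the distribution and the number of points makes the comparison valid for every class. ∎

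For kernel classes, assume $k(w,w)\le1$ and let $\Delta=\sup_{w,w'}\|k(w,\cdot)-k(w',\cdot)\|_k>0$, so that $b=B\Delta$. One can always arrange $\Delta=1$ without changing the class. To do so, fix $w_o$, replace the feature $k(w,\cdot)$ by $(k(w,\cdot)-k(w_o,\cdot))/\Delta$, and replace $B$ by $B\Delta$.

**Definition 2** (Leave-one-out variance). Consider a Gaussian process with covariance $k+1$, observed with noise variance $n\tau^2/B^2$. Let $\sigma^2(z\mid A)$ be its posterior variance at $z$ given observations at the tuple $A$. Define
$$\Lambda=\max_{1\le N\le n}\ \sup_{z_1,\dots,z_N\in\Omega}\ \sum_{j=1}^N\sigma^2\big(z_j\mid (z_i)_{i\ne j}\big).$$

**Theorem 2.** *Let $\mathcal F=\mathcal F_{k,B}$ and $\rho=C_1B^2\Lambda/(\delta n^2\tau^2)$, where $C_1$ is the universal constant in (6). On every instance, with probability at least $1-\delta$,*
$$\operatorname{reg}_\tau(x)\le\big[\max g_\rho-g_\rho(x)\big]+\frac C\delta\,\frac{B\sqrt\Lambda}{n}\qquad\text{for all }x\in\mathcal X.$$
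*Conversely, $\mathcal R^*\ge c_\delta\,\Delta B\sqrt\Lambda/n$. With the normalization $\Delta=1$, the rule $\pi^{dr}$ is therefore minimax optimal up to a factor depending only on $\delta$.*

The bracket is the $\rho$-regret of Nguyen et al. [2020]. Any black-box algorithm that makes it smaller than $B\sqrt\Lambda/n$ inherits the optimal true regret.

*Proof.* By scaling, take $B=1$. Let $\operatorname{err}(p)=\sup_{h\in\mathcal F}|\sum_ip_ih(w_i)-P_0h|$. Appendix B.1 proves that
$$\mathbb E\min_{p\ge0,\ \sum_i p_i=1}\Big[\operatorname{err}(p)^2+\frac{\tau^2}n\sum_i(np_i-1)^2\Big]\le \frac{C_1\Lambda}{n^2}.\tag{6}$$
By Markov's inequality, the minimum is at most $2\rho\tau^2=\theta^2\tau^2$ with probability at least $1-\delta/2$. On this event condition (b) holds, and we conclude as in Theorem 1.

Appendix B.2 proves that $\sqrt\Lambda\le C(V+r+1)$. Since $b=\Delta\le2$, the lower bound follows from Theorem 1. ∎

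In both theorems, one may tune with an upper bound on $V$ or $\Lambda$, which then replaces it in the guarantee. A nonlinear penalty removes the need to choose $\tau$. Set $V(0)=\lim_{\tau\downarrow0}V(\tau)$.

**Proposition 2.** *Let $\mathcal F$ be balanced and $\kappa_n=C\log^2(\log(2n)/\delta)$, with $C$ sufficiently large. The rule that maximizes $g_{mc}(x)-\kappa_nV(\hat s(x))/n$ satisfies $\mathcal R\le 3\kappa_n\delta^{-1/2}V(\tau)/n$ at every level $\tau$.*

The proof is at the end of Appendix A.

## 6 Rates for Common Kernels

**Corollary 1.** *Let $\Omega=[0,1]^m$ and $B=1$. Up to constants depending on $\delta$, $m$ and the kernel, the following hold.*

*(a) For the Matérn-$\nu$ kernel with $\nu\neq m/2$,*
$$\mathcal R^*\asymp\mathcal R(\pi^{dr})\asymp\frac{\tau^{2\nu/(2\nu+m)}}{\sqrt n}+\frac1{n^{1/2+\nu/m}}+\frac1n .$$

*(b) For the squared exponential kernel,*
$$\frac\tau{\sqrt n}+\frac1n\ \lesssim\ \mathcal R^*\asymp\mathcal R(\pi^{dr})\ \lesssim\ \frac{\tau\log^{m/2}(2+1/\tau)}{\sqrt n}+\frac1n .$$

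The proof is in Appendix C. When the first term in (a) dominates, the radius of Theorem 2 is $\rho\asymp\tau^{-2m/(2\nu+m)}/n$.

For the Matérn ball under the uniform distribution, the critical radius satisfies $\varepsilon_n^2\asymp n^{-(2\nu+m)/(2\nu+2m)}$. The first term in (a) has order $\varepsilon_n^2(\tau/\varepsilon_n)^{2\nu/(2\nu+m)}$. Hence the bound $\tau\varepsilon_n+\varepsilon_n^2$ has the minimax order only when $\tau\asymp\varepsilon_n$. For example, take $\nu=5/2$, $m=2$ and $\tau\le n^{-7/10}$:

| Quantity | Order |
|---|---|
| Regret of the Monte Carlo maximizer | at least $n^{-1/2}$ |
| Critical-radius upper bound | $n^{-7/9}$ |
| Regret of $\pi^{dr}$, and minimax regret | $n^{-1}$ |

## 7 Discussion

Variance regularization makes minimax-optimal use of a limited sample for every balanced class, and the $\chi^2$ ball does so for every kernel class. The geometry of the context space is needed only to set one scalar.

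Optimality here is at fixed confidence and in the worst case over distributions and integrands with slices in $\mathcal F$. A particular integrand, or a joint norm constraint in $(x,w)$, may allow smaller regret. In the lower bound, the low-variance comparator need not be the unconstrained optimum. We leave open the sharp dependence on $\delta$, and whether (3) is optimal for every convex balanced class.

## Appendix A

This appendix proves the lower bound of Theorem 1, inequality (4) and Proposition 2.

**Notations and conventions.** Tuples may contain repeated points, and set operations on tuples refer to their indices. Let $P_Ah$ be the average of $h$ over $A$, and put $\bar h=h-Ph$, so that $|\bar h|\le b$. Since $\mathcal F_A$ is symmetric, $Z(A,D)=\sup_{\mathcal F_A}|\sum_D\bar h|$. Since $r>0$ and functions can be shrunk, these suprema may be taken over a fixed countable dense subclass.

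Let $Y_\ell(A)=\mathbb E_{D\sim P^\ell}Z(A,D)$. Adding points to $A$ cannot increase it. It is nondecreasing and subadditive in $\ell$, and at most $\ell b$. Taking $\ell=1$ and $P$ uniform on two points shows that $V\ge b/2$.

Split $S\sim P^N$, where $2\le N\le n$, into parts with $|S''|\le|S'|\le2|S''|$. Then
$$Z(S,S)\le Z(S',S'')+Z(S'',S'),\qquad\text{so}\qquad\mathbb EZ(S,S)\le3V.\tag{7}$$

Let $\epsilon_i$ be independent random signs. We use the symmetrization inequalities
$$\tfrac12\,\mathbb E\sup_h\Big|\sum_i\epsilon_i\bar h(w_i)\Big|\le\mathbb E\sup_h\Big|\sum_i\bar h(w_i)\Big|\le2\,\mathbb E\sup_h\Big|\sum_i\epsilon_ih(w_i)\Big|.$$
We also use the contraction inequality [Ledoux and Talagrand, 1991; Meir and Zhang, 2003]. For an $L$-Lipschitz function $\psi$ and any offset $a(h)$, it states that
$$\mathbb E\sup_h\Big[\sum_i\epsilon_i\psi(h(w_i))+a(h)\Big]\le\mathbb E\sup_h\Big[L\sum_i\epsilon_ih(w_i)+a(h)\Big].$$
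Applying these with $\psi(y)=\pm y^2$ on $[-b,b]$ gives
$$\mathbb E_{D\sim P^\ell}\sup_{h\in\mathcal F_A}\Big|\sum_D(\bar h^2-P\bar h^2)\Big|\le16\,b\,Y_\ell(A).\tag{8}$$

**Lemma 1.** *Fix $P$, an integer $K_0\ge1$, $t\ge b$ and $\eta\in(0,1)$. Suppose that $\Pr_{G\sim P^{K_0\ell}}[Y_\ell(G)\le t]\ge\eta$ for all $\ell\le n$. Then for all $\ell\le n$ and all integers $a,j\ge1$,*
$$\Pr_{A\sim P^a}\big[Y_\ell(A)>j(1+2K_0\ell/a)\,t\big]\le(1-\eta)^j .$$
*In particular, $\mathbb EY_\ell(A)\le(1+2K_0\ell/a)\,t/\eta$.*

*Proof.* If $a<K_0j$, the claim follows from $Y_\ell\le\ell b$. Otherwise let $\ell'=\min\{\ell,\lfloor a/(K_0j)\rfloor\}$. The tuple $A$ contains $j$ independent blocks of size $K_0\ell'$. Except with probability $(1-\eta)^j$, one block $G$ has $Y_{\ell'}(G)\le t$. In that case
$$Y_\ell(A)\le\lceil\ell/\ell'\rceil t\le(1+2K_0j\ell/a)\,t.$$
Summing the tails bounds the expectation. ∎

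**Lemma 2.** *We have $\mathcal R^*\ge c_\delta(r+b)/n$ and $\mathcal R(\pi^{mc})\ge c_\delta b/\sqrt n$.*

*Proof.* Choose $h\in\mathcal F$ and two points at which $h$ equals $-b/4$ and $b/4$. Let $Q_p$ give these points masses $1-p$ and $p$. Put $\kappa=1/2-\delta$ and $e=\kappa/(4\sqrt n)$.

By Pinsker's inequality, $Q^n_{1/2\pm e}$ are within total variation $\kappa/2$ of $Q^n_{1/2}$. Also, $Q_0^n$ and $Q^n_{\kappa/n}$ are within $\kappa$ of each other. Any test between two laws within distance $\kappa$ errs under one of them with probability at least $(1-\kappa)/2>\delta$.

- Take the slices $\pm(\tau/b)h$ and the laws $Q_{1/2\pm e}$. Both slices have standard deviation at most $\tau$, and the wrong choice costs $e\tau$.
- Take the slice $-h-b/4$ and the constant slice $-\kappa b/(4n)$, with the laws $Q_0$ and $Q_{\kappa/n}$. Under each law the better slice has zero variance, and the wrong choice costs $\kappa b/(4n)$.

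These two examples prove the first claim. For the second, take the slices $0$ and $h+eb/4$ under $Q_{1/2-e}$. The second slice has mean $-eb/4$. The Monte Carlo rule selects it whenever $\hat P_nh\ge0$, which has probability at least $(1-\kappa)/2$. ∎

**Lemma 3.** *There are universal constants $C_0,c$ such that $V\ge C_0(r+b)$ implies $\mathcal R^*\ge cV/n$.*

*Proof.* Let $\eta=1/20$. We will choose a large integer $K\ge4$ and a small $\zeta\in(0,1]$, and set $C_0=200K/\zeta$. Within this proof, $C$ does not depend on $K$ or $\zeta$.

*Step 1: an extremal scale.* Let $q$ be the supremum of all $t\ge0$ such that, for some $P$ and some $\ell\le n$,
$$\Pr_{G\sim P^{2K\ell}}[Y_\ell(G)\ge t]\ge1-\eta.$$
Lemma 1 applies to every $P$ with $K_0=2K$ and $t=q+b$. Taking $a=\ell$ gives $V\le100K(q+b)$. The hypothesis $V\ge C_0(r+b)$ then implies
$$q\ge V/(200K),\qquad r+b\le\zeta q.$$
Fix $P$ and $\ell\le n$ such that
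$$\Pr_{G\sim P^{2K\ell}}[Y_\ell(G)\ge q/2]\ge1-\eta.\tag{9}$$
Lemma 1 also gives
$$\mathbb E_{A\sim P^a}Y_\ell(A)\le Cq\qquad\text{whenever }a\ge K\ell/2.\tag{10}$$

*Step 2: second moments.* Draw $A\sim P^{K\ell}$, and define
$$\Sigma(A)=\ell\sup_{h\in\mathcal F_A}P\bar h^2,\qquad W(A,D)=\sup_{h\in\mathcal F_A}\sum_D\bar h^2 .$$
Split $A=A'\cup D'$ with $|D'|=\ell$. Every $h\in\mathcal F_A$ lies in $\mathcal F_{A'}\cap\mathcal F_{D'}$, so
$$\sum_{D'}\bar h^2\le r^2+\frac1\ell\Big(\sum_{D'}\bar h\Big)^2\le r^2+bZ(A',D').$$
By (8) and (10), $\mathbb E\Sigma(A)\le r^2+17b\,\mathbb EY_\ell(A')\le C\zeta q^2$. Applying (8) again, for $D\sim P^\ell$ independent of $A$, we get
$$\mathbb E\Sigma(A)+\mathbb EW(A,D)\le C\zeta q^2.\tag{11}$$

*Step 3: the instance.* Independently of $A$, draw $U\sim P^{K\ell}$. Let $w_0$ be a uniformly chosen entry of $A$. The decisions $x$ are the $\ell$-subsets of the indices of $U$. For each of them define
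$$T_x=\sup_{h\in\mathcal F_{A\cup(U\setminus x)}}\ell\,(P_{U\setminus x}h-P_xh).$$
Choose $h_x\in\mathcal F_{A\cup(U\setminus x)}$ attaining at least $T_x/2$, as a function of $(A,U,x)$ only.

Let $\alpha=\eta/(Kn)$. Draw a hidden, uniformly random $\ell$-subset $D$ of the indices of $U$. The true distribution is
$$Q=\alpha\sum_{w\in U\setminus D}\delta_w+\big(1-\alpha(K-1)\ell\big)\delta_{w_0}.$$
It is a probability measure because $\ell\le n$. Let $\bar Q$ be its average over $D$, and set $f(x,\cdot)=h_x-\bar Qh_x$. This integrand has slices in $\mathcal F$ and does not depend on $D$. Its objective under $Q$ is
$$g(x)=\alpha\ell\,(P_Uh_x-P_Dh_x).\tag{12}$$

*Step 4: the decision $x=D$ is a good comparator.* Let $G=A\cup(U\setminus D)$. Condition on the index set $D$ and on $G$. The points indexed by $D$ are still i.i.d. from $P$. If $D'$ is an independent copy of them, then
$$Y_\ell(G)\le\mathbb E\Big[\sup_{h\in\mathcal F_G}\ell\,|P_Dh-P_{D'}h|\ \Big|\ G\Big]\le2\,\mathbb E[T_D\mid G].$$
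Since $|G|\le2K\ell$, inequality (9) gives $\mathbb E[T_D\mid G]\ge q/4$ with probability at least $1-\eta$.

Replacing a point $w$ of $D$ by an independent $w'$ decreases $T_D$ by at most $|h(w)-h(w')|$, where $h$ is a maximizer. If there is no maximizer, use approximate ones and pass to the limit. The mean square of this difference over $w'$ is $\bar h(w)^2+P\bar h^2$. Since $\mathcal F_G\subset\mathcal F_A$, the Efron–Stein inequality and (11) give
$$\mathbb E\operatorname{Var}(T_D\mid G)\le\mathbb EW(A,D)+\mathbb E\Sigma(A)\le C\zeta q^2.$$
For small enough $\zeta$, Chebyshev's inequality shows that $T_D\ge q/5$ with probability at least $1-2\eta$. On this event, (12) gives
$$g(D)\ge\alpha(1-1/K)\,T_D/2\ge\alpha q/20.$$

Next let $c_D=P_Gh_D$, so that $\sum_G(h_D-c_D)^2\le r^2$. Then
$$\operatorname{Var}_Q(h_D)\le\alpha\sum_{w\in U\setminus D}\big(h_D(w)-h_D(w_0)\big)^2\le2\alpha\big[r^2+K\ell\,(h_D(w_0)-c_D)^2\big].$$
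The average of the right side over $w_0$ is at most $4\alpha r^2\le\eta\tau^2$. Hence $s(D)\le\tau$ with probability at least $1-\eta$.

*Step 5: no rule gains much.* Order $U\setminus D$ uniformly at random, and let $O$ be the ordered list of its first $\ell$ indices. Generate each of the $n$ observations as follows. With probability $1-\alpha(K-1)\ell$, output $w_0$. Otherwise draw a uniform label in $\{1,\dots,(K-1)\ell\}$. If it is the $j$-th distinct label to have appeared, output the $j$-th point of the ordering.

This produces a sample from $Q^n$. The expected number of label draws is at most $\eta\ell$. So, except with probability $\eta$, the sample uses only $w_0$ and points of $O$. Outside this exceptional event, the output of any rule equals a decision $\tilde x$ determined by $(A,U,w_0,O)$ and independent randomness. Given these variables, $D$ is a uniform $\ell$-subset of $U\setminus O$.

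Write $h=h_{\tilde x}\in\mathcal F_A$. By (12),
$$\frac{g(\tilde x)}\alpha=\frac\ell K\,(P_Oh-P_{U\setminus O}h)+\ell\,(P_{U\setminus O}h-P_Dh).$$
The first term is at most
$$\frac1K\Big[Z(A,O)+\frac{Z(A,U\setminus O)}{K-1}\Big]$$
in absolute value. The index sets are independent of the points, so this bound has expectation at most $Cq/K$ by (10) and subadditivity.

The second term has conditional mean zero. By the variance formula for sampling without replacement, its conditional variance is at most $W(A,U\setminus O)/(K-1)$. This has expectation at most $C\zeta q^2$ by (11) and subadditivity. Therefore
$$\mathbb E|g(\tilde x)|\le C\alpha q\,(1/K+\sqrt\zeta).$$
Choose $K$ large and $\zeta$ small, so that Markov's inequality gives $\Pr[g(\tilde x)>\alpha q/40]\le\eta$.

*Step 6: conclusion.* With probability at least $1-5\eta=3/4$,
$$\operatorname{reg}_\tau(\hat x)\ge\frac{\alpha q}{40}\ge\frac{\eta}{8000K^2}\,\frac Vn .$$
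Given $(A,U,w_0)$, the failure bounds used above do not depend on the rule. We may therefore fix one realization of $(A,U,w_0)$, and hence one integrand, for which the same conclusion holds for all rules. For each rule, some value of $D$ then gives this regret with probability at least $3/4>\delta$. ∎

The lower bound of Theorem 1 follows from Lemma 2 when $V<C_0(r+b)$, and from Lemma 3 otherwise.

**Proof of Proposition 2.** Apply Lemma 1 with $K_0=1$, $t=2V$ and $\eta=1/2$. For each term $Z(A,D)$ on the right of (7), it gives $\Pr[Y_{|D|}(A)>10jV]\le2^{-j}$.

For independent centered random vectors of norm at most $b$, the norm $X$ of their sum satisfies $\|X\|_{\psi_1}\le C(\mathbb EX+b)$ [Ledoux and Talagrand, 1991, Theorem 6.21]. Applying this conditionally on $A$, we obtain at each fixed level
$$\Pr[Z(S_n,S_n)>Cj^2V]\le6\cdot2^{-j}.$$

Shrinking gives $V(\tau)\le V(\lambda\tau)\le\lambda V(\tau)$ for $\lambda\ge1$. Thus $V$ is continuous, with values in $[b/2,nb]$. For each integer $0\le i\le1+\log_2n$, take the largest level in $(0,b]$ at which $V\le2^ib$, if there is one. Every $s\in[0,b]$ is at most one of these levels $\tau_i$ that has $V(\tau_i)\le2V(s)$.

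A union bound over these levels shows that, with probability at least $1-\delta/2$,
$$|g_{mc}(x)-g(x)|\le\kappa_nV(\hat s(x))/n\qquad\text{for all }x.$$
The regret against the best comparator $x'$ is then at most $2\kappa_nV(\hat s(x'))/n$. Finally, $V(\hat s(x'))\le\sqrt{2/\delta}\,V(\tau)$ with probability at least $1-\delta/2$. ∎

## Appendix B.1

This appendix proves (6). Take $B=1$. Let $\phi(w)=(k(w,\cdot),1)\in\mathcal H=\mathcal H_k\oplus\mathbb R$, and write $h(w)=\langle h,\phi(w)\rangle$ for $h\in\mathcal H$. We use the standard formulas
$$\sigma^2(z\mid A)=\max\Big\{h(z)^2:\ \|h\|^2+r^{-2}\sum_Ah^2\le1\Big\}=\min_a\Big[\Big\|\phi(z)-\sum_{w\in A}a_w\phi(w)\Big\|^2+r^2\|a\|^2\Big].\tag{13}$$

Fix points $z_1,\dots,z_n$ with Gram matrix $\Gamma_{ij}=\langle\phi(z_i),\phi(z_j)\rangle$. For $i\in I\subset[n]$ and a positive vector $t$, let $v_i(I,t)$ be the posterior variance at $z_i$ given observations at $z_j$, $j\in I\setminus\{i\}$, with noise variances $r^2+t_j$. It can only increase when points are removed or $t$ is increased.

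**Lemma 4.** $\ \sum_{i\in I}v_i(I,t)\le\Lambda+\big(\Lambda\sum_{i\in I}t_i\big)^{1/2}.$

*Proof.* Write $v_i=v_i(I,t)$ and $M=\Gamma+r^2\mathrm{Id}$. Draw $J\subset I$ with probability proportional to $\det M_J\prod_{j\in I\setminus J}t_j$. The normalizing constant is $N_I=\det(M+\operatorname{diag}t)_I$.

Fix $i$, and let $\mathbb E'$ refer to the corresponding law on subsets $J'$ of $I\setminus\{i\}$. Put $d_i(J')=\sigma^2(z_i\mid z_{J'})$. Then $\det M_{J'\cup\{i\}}=(d_i(J')+r^2)\det M_{J'}$, and so
$$N_I=N_{I\setminus\{i\}}\,(t_i+r^2+\mathbb E'd_i).$$
The Schur complement formula gives the same identity with $v_i$ in place of $\mathbb E'd_i$. Hence $\mathbb E'd_i=v_i$. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{i\in J}\,d_i(J\setminus\{i\})\big]=\frac{\mathbb E'[d_i(d_i+r^2)]}{t_i+r^2+v_i}\ge\frac{v_i(v_i+r^2)}{t_i+r^2+v_i}\ge\frac{v_i^2}{v_i+t_i}.$$
Summing over $i$ gives $\sum_iv_i^2/(v_i+t_i)\le\Lambda$. By Cauchy–Schwarz, $(\sum v_i)^2\le\Lambda(\sum v_i+\sum t_i)$, which implies the claim. ∎

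The next lemma extends this bound to random noise levels, which may be dependent and have infinite means.

**Lemma 5.** *Let $a_i>0$, and let $t$ be a positive random vector with $\Pr[t_i>\lambda a_i]\le\lambda^{-2/3}$ for all $i$ and all $\lambda\ge1$. Then*
$$\mathbb E\sum_iv_i([n],t)\le C\Big(\Lambda+\big(\Lambda\textstyle\sum_ia_i\big)^{1/2}\Big).$$

*Proof.* Put $R=(\Lambda\sum_ia_i)^{1/2}$. By monotonicity and Lemma 4, the indices with $t_i\le a_i$ contribute at most $\Lambda+R$.

For $l\ge1$, let $X_l$ be the contribution of the indices with $8^{l-1}a_i<t_i\le8^la_i$. Take $N=\lceil4^{l-1}/2\rceil$ independent copies $t^{(1)},\dots,t^{(N)}$ of $t$. Let $I$ be the set of indices with $t_i^{(j)}\le8^la_i$ in every copy. Call a pair $(i,j)$ *isolated* if
$$8^{l-1}a_i<t^{(j)}_i\le8^la_i\qquad\text{and}\qquad t_i^{(j')}\le8^{l-1}a_i\ \text{ for all }j'\ne j.$$
Each index belongs to at most one isolated pair, and any such index lies in $I$. Hence
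$$\sum_{(i,j)\text{ isolated}}v_i([n],t^{(j)})\le\sum_{i\in I}v_i(I,8^la)\le\Lambda+8^{l/2}R.$$
The condition on the other copies is independent of $t^{(j)}$ and has probability at least $1-(N-1)4^{1-l}\ge1/2$. So the left side has expectation at least $N\,\mathbb EX_l/2$. Therefore
$$\mathbb EX_l\le16\cdot4^{-l}(\Lambda+8^{l/2}R),$$
which is summable over $l$. ∎

**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered Gaussians with variance at most $10$. Then*
$$\mathbb E\min_{\|u\|_\infty\le1/2}\big[(\xi-u)^\top\Gamma(\xi-u)+r^2\|u\|^2\big]\le C\Lambda.$$

*Proof.* Denote the bracket by $\mathcal E(u)$. The barrier $\beta(u)=1/(1-4u^2)$ on $(-1/2,1/2)$ satisfies
$$u\beta'(u)=2\beta^2-2\beta\ge\beta^2-1\ge0,\qquad 0<\beta''\le40\beta^3.$$
For a positive vector $s$, let $u=u(\xi,s)$ be the unique minimizer of $\frac12\mathcal E(u)+\sum_is_i\beta(u_i)$. It is smooth in $(\xi,s)$ by the implicit function theorem. With $y=\Gamma(\xi-u)$, the optimality condition reads
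$$y_i=r^2u_i+s_i\beta'(u_i).\tag{14}$$

*Choice of $s$.* Since $|\Gamma_{ij}|\le2$, equation (14) gives
$$s_i(\beta(u_i)^2-1)\le u_iy_i\le\|\xi\|_1+n.$$
Hence $m_i(s)=\mathbb E\beta(u_i)^2$ is continuous by dominated convergence. Moreover, for a large enough $s_{\max}$, we have $m_i(s)<2$ whenever $s_i=s_{\max}$.

Fix $s_{\min}\in(0,s_{\max})$. Consider the map $s_i\mapsto s_i+m_i(s)-2$, clipped to $[s_{\min},s_{\max}]$ in each coordinate. By Brouwer's theorem it has a fixed point. At this point $m_i\le2$ for all $i$, with equality unless $s_i=s_{\min}$. We use this deterministic $s$.

*Integration by parts.* Let $t_i=s_i\beta''(u_i)$ and $T=\operatorname{diag}(r^2+t_i)$. Differentiating (14) gives
$$\frac{\partial y}{\partial\xi}=\Gamma-\Gamma(\Gamma+T)^{-1}\Gamma.$$
This is the posterior covariance under noise $T$. It is bounded, and its $i$-th diagonal entry is at most $v_i([n],t)$. Since $m_i\le2$, Markov's inequality shows that $t$ satisfies the hypothesis of Lemma 5 with $a_i=120s_i$. Gaussian integration by parts yields
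$$\mathbb E\,\xi^\top y\le10\,\mathbb E\sum_iv_i([n],t)\le C\Big(\Lambda+\big(\Lambda\textstyle\sum_is_i\big)^{1/2}\Big).$$
On the other hand, (14) gives $\xi^\top y=\mathcal E(u)+\sum_is_iu_i\beta'(u_i)$. Therefore
$$\mathbb E\,\xi^\top y\ge\mathbb E\mathcal E(u)+\sum_is_i(m_i-1)\ge\mathbb E\mathcal E(u)+\sum_is_i-ns_{\min}.$$
Since $C\sqrt{\Lambda S}-S\le C^2\Lambda/4$ for all $S\ge0$, the two bounds give $\mathbb E\mathcal E(u)\le C\Lambda+ns_{\min}$. Let $s_{\min}\to0$. ∎

**Proof of (6).** Let $\mu=P_0\phi$, and define
$$F=\min_{\|u\|_\infty\le1/2}\Big[\frac12\Big\|n\mu-\sum_i(1+u_i)\phi(w_i)\Big\|^2+\frac{r^2}2\|u\|^2\Big].$$
The function $H(y)=\max_{|u|\le1/2}(uy-r^2u^2/2)$ is $\frac12$-Lipschitz. By convex duality,
$$F=\sup_{h\in\mathcal H}\Big[nP_0h-\sum_ih(w_i)-\sum_iH(h(w_i))-\tfrac12\|h\|^2\Big].$$

Introduce an independent sample $(w_i')$, and write $h_i=h(w_i)$ and $h_i'=h(w_i')$. By Jensen's inequality, replacing $nP_0h$ by $\sum_ih_i'$ can only increase the expected supremum. With $\psi(y)=y+H(y)/2$, the bracket then equals
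$$\sum_i\big(\psi(h_i')-\psi(h_i)\big)-\frac12\sum_i\big(H(h_i)+H(h_i')\big)-\frac12\|h\|^2 .$$
The last two terms are invariant under swapping $w_i$ and $w_i'$, so we may insert random signs in the first. Split the supremum between the two samples, and apply contraction to the $\frac54$-Lipschitz function $\psi$. This gives
$$\mathbb EF\le\mathbb E\sup_h\Big[\frac52\sum_i\epsilon_ih_i-\sum_iH(h_i)-\frac12\|h\|^2\Big].$$
By Jensen's inequality again, we may replace $\frac52\epsilon_i$ by a centered Gaussian $\xi_i$ with $\mathbb E|\xi_i|=5/2$. Its variance is $25\pi/8<10$. By the same duality, the resulting supremum is half the minimum in Lemma 6. Hence $\mathbb EF\le C\Lambda$.

Let $u$ attain $F$, let $\bar u$ be its average, and put $p_i=(1+u_i-\bar u)/n$. These weights are nonnegative and sum to one, and $\sum_i(np_i-1)^2\le\|u\|^2$. Write the residual in the definition of $F$ as $(v,-\sum_iu_i)\in\mathcal H_k\oplus\mathbb R$. Since $k(w,w)\le1$,
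$$n\operatorname{err}(p)\le\|v\|_k+\Big|\sum_iu_i\Big|.$$
The bracket in (6) is therefore at most $4F/n^2$. ∎

## Appendix B.2

This appendix proves that $\sqrt\Lambda\le C(V+r+1)$ when $B=1$.

Fix $z_1,\dots,z_N$ with $N\le n$. Let $d_j$ be their leave-one-out variances, and put $S=\sum_jd_j$. If $N=1$, then $S\le2$. Otherwise let $P$ be uniform on these points, and generate $A$ and $D$ by drawing $N$ uniform indices each.

The ellipsoid $\mathcal B_A=\{h:\|h\|^2+r^{-2}\sum_Ah^2\le1\}$ is contained in $\mathcal F_A$. Each of its elements satisfies
$$\sqrt N\,|Ph|\le N^{-1/2}\Big(\Big|\sum_Ah\Big|+Z(A,A)\Big)\le r+Z(A,A).$$
Symmetrization and (7) therefore give
$$\mathbb E\sup_{h\in\mathcal B_A}\sum_{w\in D}\epsilon_wh(w)\le2V+r+3V.$$
By (13), this supremum is the Hilbert norm of a signed sum of vectors with squared norms $\sigma^2(w\mid A)$. By the Khintchine–Kahane inequality, the left side is at least $c\,\mathbb E\big(\sum_D\sigma^2(w\mid A)\big)^{1/2}$.

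Let $h_j$ attain the maximum in (13) that defines $d_j$. Let $E_j$ be the event that
$$j\in D,\qquad j\notin A,\qquad \sum_Ah_j^2\le4\sum_{i\ne j}h_j(z_i)^2 .$$
The first two conditions are independent and have probabilities at least $1/2$ and $1/4$. Given them, the third has probability at least $1/2$ by Markov's inequality. On $E_j$ we have $h_j/2\in\mathcal B_A$, so $\sigma^2(z_j\mid A)\ge d_j/4$. Since $\sum_jd_j\mathbf 1_{E_j}\le S$,
$$\mathbb E\Big(\sum_D\sigma^2(w\mid A)\Big)^{1/2}\ge\frac{\mathbb E\sum_jd_j\mathbf 1_{E_j}}{2\sqrt S}\ge\frac{\sqrt S}{32}.$$
Thus $\sqrt S\le C(V+r)$. Taking the supremum over the points completes the proof. ∎

## Appendix C

This appendix proves Corollary 1. Constants may depend on $m$ and the kernel.

**Lemma 7.** *Suppose that, for each $j$, every $\phi(w)$ is within distance $e_j$ of a subspace $\mathcal H_j\subset\mathcal H$ of dimension at most $j$. Then for every power of two $p$,*
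$$\Lambda\le2+4ne_p^2+8r^2p+16\sum_{j=2^i<p}je_j^2.$$

*Proof.* Consider points indexed by $I$, with $|I|\le n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto $\{(h(z_i))_{i\in I}:h\in\mathcal H_p\}$. Its trace is at most $p$.

For an index with $\Pi_{ii}\le1/2$, use the coefficients $\Pi_{ij}/(1-\Pi_{ii})$, $j\ne i$, in (13). Its leave-one-out variance is at most
$$4\Big\|\sum_j(\mathrm{Id}-\Pi)_{ij}\phi(z_j)\Big\|^2+4r^2\Pi_{ii}.$$
The matrix $\mathrm{Id}-\Pi$ is a contraction and annihilates the components of the features in $\mathcal H_p$. So these indices contribute at most $4|I|e_p^2+4r^2p$ in total.

Fewer than $2p$ indices remain. Discard the others, which can only increase the remaining variances, and repeat with $p/2,p/4,\dots,1$. At the end, at most one index remains, and it contributes at most $2$. ∎

**Matérn kernel.** The space $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^{\nu+m/2}([0,1]^m)$. Its noiseless posterior standard deviation on a grid of mesh $\varrho$ is $O(\varrho^\nu)$ [Wu and Schaback, 1993; Wendland, 2005]. Hence we may take $e_j\lesssim j^{-\nu/m}$.

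Let $p=\min\{n,\lceil\tau^{-2m/(2\nu+m)}\rceil\}$, so that $\tau^2p\lesssim p^{-2\nu/m}$. Apply Lemma 7 with $p$ rounded down to a power of two. The final sum is $O(1)$ if $\nu>m/2$, and $O(p^{1-2\nu/m})$ if $\nu<m/2$. In both cases,
$$\Lambda\lesssim1+np^{-2\nu/m}.$$

For the converse, take $p$ smooth bumps with disjoint supports of width comparable to $p^{-1/m}$. Scaled to unit norm, they have height $a\gtrsim p^{-\nu/m}$; shrink them if necessary so that $a\asymp p^{-\nu/m}$. Repeat each center $\lfloor n/p\rfloor$ times. By (13), each leave-one-out variance is at least
$$\frac{a^2}{1+(\lfloor n/p\rfloor-1)a^2/r^2}.$$
The denominator equals $1$ if $p=n$. Otherwise it is at most $1+a^2/(p\tau^2)\lesssim1$. Since also $\Lambda\ge1$, we obtain $\Lambda\asymp1+np^{-2\nu/m}$. Theorem 2 now gives part (a).

**Squared exponential kernel.** Truncate the Taylor expansion of the feature map at degree $t$. This keeps $O(t^m)$ coordinates and leaves a remainder of squared norm at most $C^t/t!$. Hence we may take $e_j\lesssim\exp(-cj^{1/m})$.

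Choose a power of two $p\asymp\log^m(2+1/\tau)$ with $e_p\le\tau$. Lemma 7 gives $\Lambda\lesssim1+n\tau^2p$. Theorem 2 and Lemma 2 give part (b). ∎
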